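# General-Utility Reinforcement Learning from Last Actions: Exact Off-Policy Sampling and Horizon-Free Variance Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance-reduced policy gradient methods for general utilities transfer occupancy estimates between policies using an importance weight with one factor per time step. We ask which of these factors are needed. The answer is one per state: that of the action most recently played there. These last actions form a random deterministic policy whose mean occupancy measure is exactly that of the policy being run, and whose law gives an exact weight at every horizon. We use this law to determine the exact worst-case number of episodes of one policy needed to simulate an episode of another. The optimum is attained with one bit of memory per state.

For general utilities, we obtain a normalized policy gradient method that finds an $\varepsilon$-stationary point from $\tilde{\mathcal O}(\varepsilon^{-3})$ episodes, with no dependence on the discount factor. For concave utilities, it finds an $\varepsilon$-optimal policy from $\tilde{\mathcal O}(\varepsilon^{-2})$ episodes, with polylogarithmic dependence on the horizon and no overparametrization or coverage assumption. Both bounds are polynomial in the size of the state-action space.

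## 1 Introduction

In reinforcement learning (RL) with general utilities, the agent maximizes a nonlinear function of its state-action occupancy measure. Exploration, imitation and penalized constraints all take this form (Hazan et al., 2019; Zhang et al., 2021a). A policy gradient (PG) method for this problem must keep track of the occupancy measure as the policy moves.

The N-VR-PG algorithm of Barakat, Fatkhullin and He (2023) does this by importance sampling (IS). Their Lemma 4.3 shows that a normalized step of length $\alpha$ keeps the weight of a trajectory of length $\ell$ below $\exp(2\ell l_\psi\alpha)$, where $l_\psi$ is the Lipschitz constant of the logits. Since $\ell$ must exceed the effective horizon $H=(1-\gamma)^{-1}$, long horizons force short steps and many trajectories.

That weight corrects the law of the whole trajectory, whereas the utility depends only on the occupancy measure. *Which factors of the weight does the occupancy measure need?* With $S$ states and $A$ actions, our results are the following.

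- **One factor per state suffices.** The table of the last actions played in each state has an explicit determinantal law. Its $S$ likelihood ratios give an exact self-normalized IS weight, bounded by $\exp(2Sl_\psi\alpha)$ at every horizon (Theorem 3.1 and Corollary 3.2).

- **The exact cost of changing policy.** A cascade of $S$ one-bit gates turns episodes of $\pi$ into exact episodes of $\pi'$. On average, each output episode consumes at most
$$\prod_s\frac{\max_a\pi'(a|s)/\pi(a|s)}{\min_a\pi'(a|s)/\pi(a|s)}$$
input episodes. Whenever the policies agree on at least two states, this is the minimax cost, including the constant, even for producing one sample of the occupancy measure (Theorem 3.3).

- **Horizon-free stationarity.** Differentiating the law of the table gives bounded, unbiased estimators of two derivatives of the occupancy measure. With these, a single-loop normalized method reaches an $\varepsilon$-stationary point in $\tilde{\mathcal O}(\mathrm{poly}(S)\varepsilon^{-3})$ episodes, uniformly in $\gamma$ (Theorem 5.2).

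- **Global optimality.** For concave utilities, the method with a suitable barrier returns an $\varepsilon$-optimal stationary policy after $\tilde{\mathcal O}(\mathrm{poly}(S,A,\log H)\varepsilon^{-2})$ episodes. It uses $\mathcal O(SA)$ memory and applies to every finite MDP (Theorem 5.4).

**Related works.** We first discuss the tools and then the complexity results.

**Trees and occupancy measures.** The last exits of a stationary Markov chain form a weighted random spanning tree (Anantharam and Tsoucas, 1989; see also Broder, 1989; Aldous, 1990). Theorem 3.1 is a controlled version of this fact, with actions in place of edges. Horizon-independent perturbation bounds for stationary laws are classical (O'Cinneide, 1993). Determinantal formulas for occupancy measures appear in Müller and Montúfar (2022), and Feinberg and Rothblum (2012) split a randomized policy into deterministic ones using the model. Here the splitting is read directly from the trajectories.

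**Off-policy correction.** Liu et al. (2018) avoid long products by learning a stationary density ratio. The closest predecessor of our simulator is the per-state rejection sampler of Mandel et al. (2016), which stores a queue of transitions for each state. Our contributions are the one-bit implementation, its exact cost and the matching lower bound. Retaining only the latest visit to a state also underlies replacing traces (Singh and Sutton, 1996). Marbach and Tsitsiklis (2001) estimate gradients by regeneration at a fixed state.

**Variance-reduced PG.** We use recursive momentum (Cutkosky and Orabona, 2019), the double recursion of Barakat et al. (2023), and second-order corrections at a random intermediate point (Shen et al., 2019; Fatkhullin et al., 2023). The guarantees of Zhang et al. (2021a) and Barakat et al. (2023, 2025) for general utilities are polynomial in $H$, and their global results assume local invertibility or coverage. For cumulative rewards, the recent $\tilde{\mathcal O}(\varepsilon^{-2})$ bound of Cesani et al. (2026) is also polynomial in $H$ and assumes gradient domination.

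**Horizon-free RL.** For cumulative rewards, model-based methods remove the horizon entirely (Zhang et al., 2022; Zhou et al., 2026); see also arXiv:2612.20059 for model-free methods. There are two indirect routes from this literature to concave utilities. The Frank–Wolfe reduction of Hazan et al. (2019) makes $\tilde{\mathcal O}(1/\varepsilon)$ calls to an $\varepsilon^{-2}$ solver and returns a mixture of policies. Reward-free exploration (Zhang et al., 2021b) has a much smaller polynomial in $S$ and $A$ than ours, but stores a model of size $S^2A$.

## 2 Preliminaries

**Notations.** The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The vector $e_x$ is the indicator of $x$, and $\mathrm{proj}$ is the Euclidean projection onto the probability simplex.

**Markov decision process.** The finite state and action spaces are $\mathcal S$ and $\mathcal A$, the initial law is $\rho$, and the unknown kernel is $\mathcal P$. After playing $(s,a)$, an *episode* stops with probability $c(s,a)\in[1-\gamma,1]$, and otherwise moves according to $\mathcal P$. Unless stated otherwise, $c\equiv1-\gamma$.

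The *outcome* $o(\tau)$ of an episode $\tau$ is its last state-action pair, and $\mu^\pi$ is its law under the stationary policy $\pi$. For $c\equiv1-\gamma$, this is the normalized occupancy measure
$$\mu^\pi(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P_{\rho,\pi}(s_t=s,a_t=a)$$
of the unstopped process. Define
$$K_\pi(s,s')=\sum_a\pi(a|s)(1-c(s,a))\mathcal P(s'|s,a),\qquad N^\pi=\rho^\top(I-K_\pi)^{-1}.$$
Then $N^\pi(s)\le H$ is the expected number of visits to $s$, and $\mu^\pi(s,a)=N^\pi(s)\pi(a|s)c(s,a)$.

A policy is *positive* if all its action probabilities are positive. All positive policies reach the same set of states $\mathcal S_0$. Let $Z(\pi)$ be the determinant of $I-K_\pi$ restricted to $\mathcal S_0$. It is positive because $I-tK_\pi$ is invertible for all $t\in[0,1]$.

**Policy parametrization.** We use softmax policies $\pi_\theta(a|s)\propto\exp\psi(s,a;\theta)$ and write $\mu(\theta)=\mu^{\pi_\theta}$. The *tabular* case is $\psi(s,a;\theta)=\theta_{s,a}$.

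**Assumption 2.1.** Each $\psi(s,a;\cdot)$ is $C^2$, with $\|\nabla\psi\|\le l_\psi$ and $\|\nabla^2\psi\|\le L_\psi$.

**Problem formulation.** The agent maximizes $F(\mu^\pi)$. It can run episodes from $\rho$ and evaluate $\nabla F$. We write $F^\star$ for the maximum over all stationary policies.

**Assumption 2.2.** The utility $F$ is $C^1$ near the simplex over $\mathcal S\times\mathcal A$. For some $L\ge1$ and all $\mu,\mu'$ in that simplex,
$$\|\nabla F(\mu)\|_\infty\le1,\qquad\|\nabla F(\mu)-\nabla F(\mu')\|_\infty\le L\|\mu-\mu'\|.$$

This normalization makes the range of $F$ at most $2$ at every horizon. The bounds of Barakat et al. (2023) remain polynomial in $H$ under it. We count episodes, each of which has mean length at most $H$.

**Importance sampling.** For positive policies $\pi,\pi'$, set
$$w(s,a)=\frac{\pi'(a|s)}{\pi(a|s)},\qquad \bar w_s=\max_aw(s,a),\qquad\mathrm{dist}(\pi,\pi')=\sum_s\log\frac{\bar w_s}{\min_aw(s,a)}.$$
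The softmax normalizers cancel in the last ratio, so Assumption 2.1 gives
$$\mathrm{dist}(\pi_\theta,\pi_{\theta'})\le2Sl_\psi\|\theta-\theta'\|.\tag{1}$$

The usual weight multiplies $w$ over all steps of an episode. Already with one state, its variance is infinite once $\gamma\sum_a\pi'(a)^2/\pi(a)\ge1$. This happens for any $\pi'\ne\pi$ when $\gamma$ is close enough to $1$.

## 3 Last-Action Importance Sampling

### 3.1 The law of the last actions

Let $\tau_1,\tau_2,\dots$ be independent episodes of a positive policy $\pi$, thought of as listed from the most recent backwards. For $s\in\mathcal S_0$, take the first listed episode that visits $s$, and let $D(s)$ be the action played at its last visit to $s$. The *table* $D$ is a random deterministic policy on $\mathcal S_0$. All proofs are in the appendix.

**Theorem 3.1.** For any stopping probabilities $c$, every $\sigma:\mathcal S_0\to\mathcal A$ and every state-action pair $x$,
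$$\mathbb P\big(D=\sigma,\ o(\tau_1)=x\big)=\nu_\pi(\sigma)\,\mu^\sigma(x),\qquad\nu_\pi(\sigma):=\frac{Z(\sigma)}{Z(\pi)}\prod_{s\in\mathcal S_0}\pi(\sigma(s)|s).$$

Given the table, the law of the outcome therefore does not depend on $\pi$. The unknown dynamics enter the likelihood ratio between two policies only through a constant.

**Corollary 3.2.** We have $\mu^\pi=\mathbb E[\mu^D]$. For a positive policy $\pi'$, the weight $W=\prod_{s\in\mathcal S_0}w(s,D(s))$ satisfies
$$\mathbb E[W]=\frac{Z(\pi')}{Z(\pi)},\qquad\mu^{\pi'}=\frac{\mathbb E[W\,e_{o(\tau_1)}]}{\mathbb E[W]},\qquad\frac W{\mathbb E[W]}\le e^{\mathrm{dist}(\pi,\pi')}.$$

The first statement derandomizes a policy without a model: freezing its last actions preserves its occupancy measure on average. Freezing its *first* actions does not. For example, let one action loop and another lead to an absorbing state. As $\gamma\to1$, the uniform policy is absorbed with probability tending to $1$, whereas its frozen first action is absorbed with probability tending to $1/2$.

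### 3.2 Exact simulation at optimal cost

Filling the whole table can be slow when some states are rare. The following construction never waits for a full table. Its cost is nevertheless $\max W/\mathbb E[W]$, the number of trials of rejection sampling with weight $W$.

Concatenate the episodes of $\pi$, in the order they are played, into a stream of records $(s,a,\text{flag})$, where the flag marks the end of an episode. The *gate* of a state $x$ holds one bit, initially open. It processes each record as follows.

1. If the record has state $x$ and action $a$, the gate becomes open with probability $w(x,a)/\bar w_x$, and closed otherwise.
2. The gate forwards the record if it is open, and discards it otherwise.

Place the $S$ gates in series, in any order, so that each reads the output of the previous one.

For the converse, fix $\pi,\pi',\gamma,\rho$. An *exact sampler* is a randomized procedure that reads episodes of $\pi$ one at a time and, for every kernel $\mathcal P$, halts almost surely with an output of law $\mu^{\pi'}$. Its memory is unrestricted.

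**Theorem 3.3.** Let $\pi\ne\pi'$ be positive policies.

(i) The cascade outputs independent episodes distributed exactly as episodes of $\pi'$. The mean number of input episodes per output episode is
$$\frac{Z(\pi)}{Z(\pi')}\prod_{s\in\mathcal S_0}\bar w_s\ \le\ e^{\mathrm{dist}(\pi,\pi')}.$$

(ii) Suppose that $\pi$ and $\pi'$ agree on at least two states. For every $C<e^{\mathrm{dist}(\pi,\pi')}$, there are $\gamma,\rho,\mathcal P$ on which every exact sampler reads more than $C$ episodes on average.

**Remark 3.4.** By (1), a normalized step of length $\alpha$ costs at most $\exp(2Sl_\psi\alpha)$ episodes. Part (ii), applied to logits $\pm l_\psi\theta$ on $S-2$ states, shows that the coefficient $S$ cannot be reduced below $S-2$.

## 4 Last-Action Variance-Reduced Policy Gradient Algorithm

For optimization we use the infinitesimal form of the weight. For a table $\sigma$, put
$$X(\sigma)=\sum_{s\in\mathcal S_0}\nabla\psi(s,\sigma(s);\theta),\qquad Y(\sigma)=\sum_{s\in\mathcal S_0}\nabla^2\psi(s,\sigma(s);\theta).$$

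The procedure $\mathrm{Draw}(\theta)$ runs three consecutive blocks of episodes of $\pi_\theta$:

- the single episode $\tau_1$;
- episodes $\tau_2,\dots,\tau_{n_1}$, until they have visited every state of the first block;
- episodes $\tau_{n_1+1},\dots,\tau_{n_2}$, until they have visited every state of the second block.

Let $D_1,D_2,D_3$ be the tables of the infinite lists starting at $\tau_1,\tau_2,\tau_{n_1+1}$ respectively. The procedure returns $(o,u,M)$, where $o=o(\tau_1)$ and
$$u=X(D_1)-X(D_2),\qquad v=X(D_2)-X(D_3),$$
$$M=Y(D_1)-Y(D_2)+uu^\top+uv^\top+vu^\top.$$

The tables $D_1,D_2$ agree outside the states of the first block, and $D_2,D_3$ agree outside those of the second. Hence the three blocks determine the output, and $\mathcal S_0$ need not be known. The matrix $M$ is only used through products with vectors.

Set $\Gamma^2=\max\{1,\,12S^2l_\psi^2+2SL_\psi\}$ in general, and $\Gamma^2=6S$ in the tabular case.

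**Lemma 4.1.** Under Assumption 2.1 and for any $c$, we have $\|u\|\le\Gamma$, $\|M\|\le\Gamma^2$ and $\mathbb E[n_2]\le1+S+S^2$. For every fixed vector $R$,
$$\mathbb E[R(o)u]=\nabla_\theta\langle R,\mu(\theta)\rangle,\qquad\mathbb E[R(o)M]=\nabla^2_\theta\langle R,\mu(\theta)\rangle.$$

We state the algorithm for a utility $G$ satisfying Assumption 2.2 with constants $3$ and $2L$ in place of $1$ and $L$. Write $f(\theta)=G(\mu(\theta))$. The vector $m_t$ tracks $\mu(\theta_t)$, and $d_t$ tracks $\nabla f(\theta_t)$.

> **Algorithm 1: LA-VR-PG**
>
> **Input:** $\theta_0$, $T$, $\alpha$, $\eta\in(0,1/2]$, and a step rule.
>
> Set $m_0=0$, $d_0=0$, $r_0=\nabla G(\mathrm{proj}\,m_0)$ and $t_0=\lceil\eta^{-1}\log(1/\eta)\rceil$.
>
> **For** $t=0,\dots,T-1$:
>
> 1. If $t<t_0$, set $\omega_t=0$. Otherwise the step rule halts or chooses $\omega_t$ with $\|\omega_t\|\le\alpha$. Set $\theta_{t+1}=\theta_t+\omega_t$.
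> 2. Sample $\xi$ uniformly in $[0,1]$, and obtain $(o,u,M)$ from $\mathrm{Draw}(\theta_t+\xi\omega_t)$.
> 3. Obtain an outcome $o'$ of $\pi_{\theta_{t+1}}$ and, independently, $(o'',u'')$ from $\mathrm{Draw}(\theta_{t+1})$.
> 4. Set $m_{t+1}=(1-\eta)\big(m_t+\langle u,\omega_t\rangle e_o\big)+\eta e_{o'}$ and $r_{t+1}=\nabla G(\mathrm{proj}\,m_{t+1})$.
> 5. Set $d_{t+1}=(1-\eta)\big(d_t+r_t(o)M\omega_t\big)+\big(r_{t+1}(o'')-(1-\eta)r_t(o'')\big)u''$.

By Lemma 4.1, the algorithm uses at most $7S^2T$ episodes in expectation.

## 5 Convergence Analysis of LA-VR-PG

Fix $\varepsilon,\delta\in(0,1)$ and let $\iota=\sqrt{2\log(6T/\delta)}$.

**Lemma 5.1.** Suppose that Assumption 2.1 holds and $\Gamma\alpha\le\eta$. With probability at least $1-2\delta/3$,
$$\|m_t-\mu(\theta_t)\|\le(1-\eta)^t+4\iota\sqrt\eta\qquad(0\le t\le T),$$
$$\|d_t-\nabla f(\theta_t)\|\le41L\Gamma\iota\sqrt\eta\qquad(t_0\le t\le T).$$

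### 5.1 First-order stationarity

Take $G=F$. The step rule returns $\theta_t$ if $\|d_t\|\le3\varepsilon/4$, and otherwise sets $\omega_t=\alpha d_t/\|d_t\|$.

**Theorem 5.2.** Let Assumptions 2.1 and 2.2 hold. Set $\alpha=\eta/\Gamma$ and $T=t_0+\lceil8/(\alpha\varepsilon)\rceil+1$, where $\eta\le1/2$ is the largest power of $1/2$ with $\iota\sqrt\eta\le\varepsilon/(164L\Gamma)$. With probability at least $1-\delta$, Algorithm 1 returns $\theta$ with $\|\nabla_\theta F(\mu(\theta))\|\le\varepsilon$. The expected number of episodes is
$$\tilde{\mathcal O}\big(L^2S^2\Gamma^3\varepsilon^{-3}\big).$$
The hidden logarithms involve only $L,\Gamma,1/\varepsilon$ and $1/\delta$.

The bound does not depend on $\gamma$, on the number of actions, or on the dimension of $\theta$.

### 5.2 Global optimality

Stationary points can be poor when the policy does not explore. We add a barrier that makes every approximate stationary point nearly optimal. It combines the policy log-barrier of Agarwal et al. (2021) with a smooth exploration bonus in the spirit of Agarwal et al. (2020).

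Add an action $\bot$ that abandons the episode, so $c(s,\bot)=1$. This requires no extra access to the environment. Put $\bar A=A+1$ and use the tabular softmax over the enlarged action set. Fix $a_0\in\mathcal A$, and let the linear map $\mathsf T$ move the mass of each $(s,\bot)$ to $(s,a_0)$. Define
$$G(\mu)=F(\mathsf T\mu)-2\sum_s\mu(s,\bot).$$
Since $\|\mathsf T\|\le\sqrt2$, this utility has the constants required in Section 4. Let $\pi_\theta^\circ(\cdot|s)$ be $\pi_\theta(\cdot|s)$ conditioned on $\mathcal A$. It is a policy of the original MDP.

For an integer $j\ge0$, put
$$\zeta=2^{-j},\qquad\Lambda=9+\log(H/\zeta),\qquad\kappa=4\bar AS\Lambda,$$
and take the least $j$ with $\kappa\zeta\le\varepsilon$. Write
$$k_s=\pi_\theta(\bot|s),\qquad q_s=\mu(\theta)(s,\bot),\qquad h_s=9-\log(k_s+\zeta/H)\in[8,\Lambda].$$
With $\chi(q)=q/(q+\zeta)$ and $B_0(\theta)=\sum_s\sum_{a\in\mathcal A\cup\{\bot\}}\log\pi_\theta(a|s)$, the barrier and the regularized objective are
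$$B(\theta)=B_0(\theta)+4\bar A\sum_s\chi(q_s)h_s,\qquad\Phi_\beta=f+\beta B.$$

**Lemma 5.3.** Let $F$ be concave and satisfy Assumption 2.2. For every $\theta$, we have $f(\theta)\le F(\mu^{\pi^\circ_\theta})\le F^\star$. If $\beta\ge\zeta$ and $\|\nabla\Phi_\beta(\theta)\|\le\beta/2$, then $F^\star-f(\theta)\le\kappa\beta$.

We track $\nabla B$ by $z_0=0$ and $z_{t+1}=(1-\eta)z_t+\eta y_{t+1}$, where
$$y_{t+1}=\nabla B_0+4\bar A\sum_s\Big(\chi(\hat q_s)\nabla h_s+\chi'(\hat q_s)\,h_s\,\mathbf 1\{o''=(s,\bot)\}\,u''\Big).$$
Here $\hat q_s=(\mathrm{proj}\,m_{t+1})(s,\bot)$, and $B_0,h_s$ are evaluated at $\theta_{t+1}$.

Start from $\theta_0=0$ and $\beta=1$. The step rule computes $g_t=d_t+\beta z_t$ and acts as follows.

- If $\|g_t\|>3\beta/8$, set $\omega_t=\alpha g_t/\|g_t\|$.
- Otherwise, if $\beta>\zeta$, halve $\beta$ and set $\omega_t=0$.
- Otherwise, return $\pi^\circ_{\theta_t}$.

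**Theorem 5.4.** Let $F$ be concave and satisfy Assumption 2.2. Set
$$\alpha=\frac\eta{72\kappa\Gamma^2},\qquad T=t_0+j+2+\Big\lceil\frac8\alpha\big(3\kappa(j+1)+S\bar A\log\bar A\big)\Big\rceil,$$
where $\eta\le1/2$ is the largest power of $1/2$ with $\iota\sqrt\eta\le\zeta/(1200L\kappa)$. For every $\mathcal P$ and $\rho$, with probability at least $1-\delta$, Algorithm 1 returns a stationary policy $\pi$ with $F^\star-F(\mu^\pi)\le\varepsilon$. It stores $\mathcal O(SA)$ numbers, and the expected number of episodes is
$$\tilde{\mathcal O}\big(L^2S^9A^6\log^6(eH)\,\varepsilon^{-2}\big).$$
The hidden factors are polylogarithmic in $L,S,A,1/\varepsilon,1/\delta$ and $\log(eH)$.

**Remark 5.5.** Unlike N-VR-PG, the method uses the target accuracy and problem constants to set its parameters. Its advantage is in the regime where the horizon is long relative to the size of the MDP. We have not optimized the powers of $S$ and $A$.

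## 6 Perspectives

Theorem 3.3 settles the worst-case cost of exact off-policy sampling for policies that agree on two states. We do not claim that the optimization bounds are sharp in $S$ and $A$, nor that the logarithms of $H$ in Theorem 5.4 are necessary. Our constructions also rely on returns to the same state. It would be useful to find an observable analogue of the table when states never repeat but the dynamics have low rank.

## References

- Agarwal, A., Henaff, M., Kakade, S., Sun, W. PC-PG: Policy cover directed exploration for provable policy gradient learning. *NeurIPS*, 2020.
- Agarwal, A., Kakade, S., Lee, J., Mahajan, G. On the theory of policy gradient methods. *JMLR*, 2021.
- Aldous, D. The random walk construction of uniform spanning trees and uniform labelled trees. *SIAM J. Discrete Math.*, 1990.
- Anantharam, V., Tsoucas, P. A proof of the Markov chain tree theorem. *Statist. Probab. Lett.*, 1989.
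- Barakat, A., Fatkhullin, I., He, N. Reinforcement learning with general utilities: Simpler variance reduction and large state-action space. *ICML*, 2023.
- Barakat, A., Chakraborty, S., Yu, P., Tokekar, P., Bedi, A. S. On the global optimality of policy gradient methods in general utility reinforcement learning. *NeurIPS*, 2025.
- Broder, A. Generating random spanning trees. *FOCS*, 1989.
- Cesani, L., Papini, M., Restelli, M. Variance-reduced policy gradient is nearly minimax-optimal. arXiv:2610.13692, 2026.
- Cutkosky, A., Orabona, F. Momentum-based variance reduction in non-convex SGD. *NeurIPS*, 2019.
- Fatkhullin, I., Barakat, A., Kireeva, A., He, N. Stochastic policy gradient methods: Improved sample complexity for Fisher-non-degenerate policies. *ICML*, 2023.
- Feinberg, E., Rothblum, U. Splitting randomized stationary policies in total-reward Markov decision processes. *Math. Oper. Res.*, 2012.
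- Hazan, E., Kakade, S., Singh, K., Van Soest, A. Provably efficient maximum entropy exploration. *ICML*, 2019.
- Liu, Q., Li, L., Tang, Z., Zhou, D. Breaking the curse of horizon: Infinite-horizon off-policy estimation. *NeurIPS*, 2018.
- Mandel, T., Liu, Y.-E., Brunskill, E., Popović, Z. Offline evaluation of online reinforcement learning algorithms. *AAAI*, 2016.
- Marbach, P., Tsitsiklis, J. Simulation-based optimization of Markov reward processes. *IEEE Trans. Automat. Control*, 2001.
- Müller, J., Montúfar, G. The geometry of memoryless stochastic policy optimization in infinite-horizon POMDPs. *ICLR*, 2022.
- O'Cinneide, C. Entrywise perturbation theory and error analysis for Markov chains. *Numer. Math.*, 1993.
- *Optimal model-free sample complexity for time-homogeneous MDPs.* arXiv:2612.20059, 2026.
- Pinelis, I. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 1994.
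- Shen, Z., Ribeiro, A., Hassani, H., Qian, H., Mi, C. Hessian aided policy gradient. *ICML*, 2019.
- Singh, S., Sutton, R. Reinforcement learning with replacing eligibility traces. *Machine Learning*, 1996.
- Zhang, J., Ni, C., Yu, Z., Szepesvári, C., Wang, M. On the convergence and sample efficiency of variance-reduced policy gradient method. *NeurIPS*, 2021a.
- Zhang, Z., Du, S., Ji, X. Near optimal reward-free reinforcement learning. *ICML*, 2021b.
- Zhang, Z., Ji, X., Du, S. Horizon-free reinforcement learning in polynomial time: The power of stationary policies. *COLT*, 2022.
- Zhou, R., Zhang, Z., Fazel, M., Du, S. Asymptotically optimal regret for reinforcement learning without horizon dependence. arXiv:2607.19854, 2026.

# Appendix

## A Proofs for Section 3: Last-action importance sampling

### A.1 Proof of Theorem 3.1 and Corollary 3.2

Restrict the MDP to $\mathcal S_0$ and write $\nu=\nu_\pi$. Row $s$ of $I-K_\pi$ is the $\pi(\cdot|s)$-average of the rows associated with the individual actions. Multilinearity of the determinant therefore gives $\sum_\sigma\nu(\sigma)=1$.

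**Step 1: one episode.** Draw a table from $\nu$. Run an independent episode of $\pi$, and overwrite the entry of the current state with each action played. Let $U(\sigma,s)$ be the expected number of steps at which the state is $s$ and the table, after overwriting, is $\sigma$.

Define two linear operators on functions of $(\sigma,s)$:
$$(\mathsf RU)(\sigma,s)=\pi(\sigma(s)|s)\sum_aU(\sigma^{s\leftarrow a},s),\qquad(\mathsf KU)(\sigma,s')=\sum_sU(\sigma,s)K_\sigma(s,s').$$
Here $\sigma^{s\leftarrow a}$ is $\sigma$ with its entry at $s$ replaced by $a$. The operator $\mathsf R$ describes choosing and recording an action, and $\mathsf K$ describes the following transition. Summing over the steps of the episode gives
$$U=\mathsf R(\nu\otimes\rho+\mathsf KU).\tag{2}$$
The $\ell_1$ operator norm of $\mathsf{RK}$ is at most $\gamma$, so (2) has a unique solution.

We check that $U^*(\sigma,s)=\nu(\sigma)N^\sigma(s)$ solves it. The flow equation $N^\sigma=\rho^\top+N^\sigma K_\sigma$ gives $\nu\otimes\rho+\mathsf KU^*=U^*$.

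By Cramer's rule, $Z(\sigma)N^\sigma(s)$ is the determinant of $I-K_\sigma$ with row $s$ replaced by $\rho^\top$. This determinant does not depend on $\sigma(s)$. Thus $U^*(\sigma,s)$ depends on $\sigma(s)$ only through the factor $\pi(\sigma(s)|s)$, which gives $\mathsf RU^*=U^*$. Hence $U=U^*$.

The probability that the episode ends with table $\sigma$ and outcome $(s,a)$ is therefore
$$U(\sigma,s)\,\mathbf 1\{\sigma(s)=a\}\,c(s,a)=\nu(\sigma)\mu^\sigma(s,a).\tag{3}$$
In particular, the final table again has law $\nu$.

**Step 2: infinitely many episodes.** Start from an independent table of law $\nu$ and overwrite it with $\tau_n,\tau_{n-1},\dots,\tau_1$, in this order. Call the result $D^{(n)}$. By Step 1 and induction, $(D^{(n)},o(\tau_1))$ has law (3). We have $D^{(n)}=D$ as soon as $\tau_1,\dots,\tau_n$ cover $\mathcal S_0$, which almost surely happens for some finite $n$. This proves the theorem.

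**The corollary.** Summing (3) over $\sigma$ gives $\mu^\pi=\mathbb E[\mu^D]$. Next,
$$\nu_\pi(\sigma)\prod_{s\in\mathcal S_0}w(s,\sigma(s))=\frac{Z(\pi')}{Z(\pi)}\,\nu_{\pi'}(\sigma).$$
Summing over $\sigma$ gives $\mathbb E[W]$. Multiplying by $\mu^\sigma$ before summing gives $\mathbb E[We_{o(\tau_1)}]=\mathbb E[W]\mu^{\pi'}$. Finally, $W/\mathbb E[W]\le\max W/\min W\le e^{\mathrm{dist}(\pi,\pi')}$. ∎

### A.2 Proof of Theorem 3.3

**The output of one gate.** Gates of unreachable states do nothing, so take $x\in\mathcal S_0$. Let $\pi^+$ equal $\pi'$ at $x$ and $\pi$ elsewhere.

The input stream is a Markov chain that restarts from $\rho$ after each flag, and it visits $x$ infinitely often. Cut it just before every visit to $x$. By the strong Markov property, this yields an initial segment followed by i.i.d. blocks that are independent of it. Neither the law of the initial segment nor the law of a block given its first action depends on the policy at $x$.

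The gate keeps the initial segment, and keeps a block with first action $a$ with probability $w(x,a)/\bar w_x$. The kept blocks are thus i.i.d., and their first action has law proportional to $\pi(a|x)w(x,a)=\pi'(a|x)$. The output is exactly a stream of $\pi^+$.

**The cost of one gate.** Let $p>0$ be the probability that an input episode visits $x$. Given a visit, the last action at $x$ has the law of $D(x)$. By Corollary 3.2 applied to $\pi^+$, the gate is then open at the end of the episode with probability
$$\varphi=\frac{\mathbb E[w(x,D(x))]}{\bar w_x}=\frac{Z(\pi^+)}{Z(\pi)\,\bar w_x}.$$

The first input flag is discarded with probability $p(1-\varphi)$. In that case, the output episode ends with the first later input episode that visits $x$ and leaves the gate open. Each later episode does this independently with probability $p\varphi$. The mean cost is
$$1+\frac{p(1-\varphi)}{p\varphi}=\frac1\varphi.$$
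When an output episode ends, an input episode has just ended and the gate is open. The pairs (output episode, cost) are therefore i.i.d.

**The cascade.** Apply the above to each gate, with the hybrid policy produced by the preceding gates as input. The number of episodes a gate reads is a stopping time, so mean costs multiply by Wald's identity. The determinants telescope, which gives the formula in (i). It equals $\max W/\mathbb E[W]$, so Corollary 3.2 gives the inequality.

**The lower bound.** Let $s_1,\dots,s_n$ be the states where the policies differ. At $s_i$, choose a maximizer $a_i^+$ and a minimizer $a_i^-$ of $w(s_i,\cdot)$. These actions are distinct. Make all other states absorbing, and call two of them *win* and *lose*.

Start at $s_1$, put $s_{n+1}=$ *win*, and fix $b\in(0,1)$. At $s_i$:

- action $a_i^+$ moves to $s_{i+1}$ with probability $b$ and otherwise stays;
- action $a_i^-$ moves to *lose*;
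- every other action stays.

An episode of $\pi$ visits *win* with probability
$$p^\pi=\prod_{i=1}^n\frac{\gamma b\,\pi(a_i^+|s_i)}{1-\gamma+\gamma b\,\pi(a_i^+|s_i)+\gamma\,\pi(a_i^-|s_i)}.$$
Since *win* is absorbing, this is also its mass under $\mu^\pi$. The same holds for $\pi'$.

Consider a second kernel in which the transition from $s_n$ to *win* is redirected to *lose*. Under it, an exact sampler outputs the state *win* with probability zero. Every finite list of episodes that avoids *win* and is possible under the first kernel is also possible under the second. Consequently, under the first kernel, the sampler almost surely outputs *win* only after reading an episode that visits it.

Let $\mathsf n$ be the number of episodes read. The event $\{\mathsf n\ge i\}$ is independent of episode $i$, so
$$p^{\pi'}\le\sum_{i\ge1}\mathbb P(\mathsf n\ge i)\,p^\pi=\mathbb E[\mathsf n]\,p^\pi.$$
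As $\gamma\to1$ and $b\to0$,
$$\frac{p^{\pi'}}{p^\pi}\longrightarrow\prod_{i=1}^n\frac{w(s_i,a_i^+)}{w(s_i,a_i^-)}=e^{\mathrm{dist}(\pi,\pi')}.$$
This proves (ii). ∎

## B Proof of Lemma 4.1

**Norms.** We have $\|u\|,\|v\|\le2Sl_\psi$ and $\|Y(D_1)-Y(D_2)\|\le2SL_\psi$. In the tabular case, $\|u\|^2,\|v\|^2\le2S$ and $Y=0$. The stated bounds follow.

**Cost.** Let $p_s>0$ be the probability that an episode visits $s\in\mathcal S_0$. The expected number of fresh episodes needed to cover a set is at most the sum of $1/p_s$ over that set. Hence $\mathbb E[n_1-1]\le\sum_sp_s/p_s\le S$.

The event $\{n_1\ge n\}$ is independent of $\tau_n$, so the second block visits $s$ with probability at most $p_s\mathbb E[n_1-1]\le p_sS$. It follows that $\mathbb E[n_2-n_1]\le S^2$.

**Unbiasedness.** By Theorem 3.1,
$$\langle R,\mu(\theta)\rangle=\sum_\sigma\nu_\theta(\sigma)\langle R,\mu^\sigma\rangle,\qquad\nu_\theta(\sigma)\propto Z(\sigma)\exp\sum_{s\in\mathcal S_0}\psi(s,\sigma(s);\theta).$$
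Let $\bar X$ be the mean of $X$ under $\nu_\theta$, and put $\Xi=(X-\bar X)(X-\bar X)^\top+Y$. Differentiation gives
$$\nabla\nu_\theta=\nu_\theta\,(X-\bar X),\qquad\nabla^2\nu_\theta=\nu_\theta\,(\Xi-\mathbb E_{\nu_\theta}\Xi).$$
The table $D_2$ has law $\nu_\theta$ and is independent of $o$. Therefore
$$\nabla\langle R,\mu\rangle=\mathbb E[R(o)u],\qquad\nabla^2\langle R,\mu\rangle=\mathbb E\big[R(o)\big(\Xi(D_1)-\Xi(D_2)\big)\big].$$
With $\tilde v=X(D_2)-\bar X$, we have
$$\Xi(D_1)-\Xi(D_2)=Y(D_1)-Y(D_2)+uu^\top+u\tilde v^\top+\tilde vu^\top.$$
The pair $(o,u)$ is determined at the stopping time $n_1$. The table $D_3$ is independent of that history and has law $\nu_\theta$. We may thus replace $\bar X$ by $X(D_3)$ in $\tilde v$ without changing the expectation, which turns $\tilde v$ into $v$. ∎

**Consequences.** Let $J(\theta)$ be the Jacobian of $\mu$. For every $R$ and every pair $x$, the lemma gives
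$$\|J^\top R\|\le\Gamma\|R\|_\infty,\qquad\|\nabla^2\langle R,\mu\rangle\|\le\Gamma^2\|R\|_\infty,\tag{4}$$
$$\|\nabla\mu(x)\|\le\Gamma\mu(x),\qquad\|\nabla^2\mu(x)\|\le\Gamma^2\mu(x).\tag{5}$$
By (4), $\|\mu(\theta)-\mu(\theta')\|_1\le\Gamma\|\theta-\theta'\|$. Hence $\nabla f=J^\top\nabla G(\mu)$ is Lipschitz with constant $3\Gamma^2+2L\Gamma^2\le5L\Gamma^2$.

## C Proofs for Section 5.1: First-order stationarity

### C.1 Two standard inequalities

Theorem 3.5 of Pinelis (1994) implies the following. If $\Delta_i$ are martingale differences in a Euclidean space with $\|\Delta_i\|\le b_i$ for constants $b_i$, then
$$\mathbb P\Big(\big\|\textstyle\sum_i\Delta_i\big\|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2\sum_ib_i^2}\Big).$$
Suppose that $\|\Delta_i\|\le C\eta$. Since $\sum_{i\ge0}(1-\eta)^{2i}\le1/\eta$, a union bound over $t$ shows that, with probability at least $1-\delta/3$,
$$\Big\|\sum_{i=1}^t(1-\eta)^{t-i}\Delta_i\Big\|\le C\iota\sqrt\eta\quad\text{for all }t\le T.\tag{6}$$

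If $\Phi$ has an $L'$-Lipschitz gradient and $g\neq0$, the quadratic lower bound gives
$$\Phi\Big(\theta+\alpha\frac g{\|g\|}\Big)-\Phi(\theta)\ge\alpha\big(\|g\|-\|g-\nabla\Phi(\theta)\|\big)-\frac{L'\alpha^2}2.\tag{7}$$

### C.2 Proof of Lemma 5.1

If the algorithm halts, continue it with $\omega_t=0$ for the purpose of the analysis. Write $\mu_t=\mu(\theta_t)$ and $J_t=J(\theta_t)$. Lemma 4.1 and integration over $\xi$ give, conditionally on the past,
$$\mathbb E[\langle u,\omega_t\rangle e_o]=\mu_{t+1}-\mu_t,\qquad\mathbb E[r_t(o)M\omega_t]=(J_{t+1}-J_t)^\top r_t.$$

**Occupancy error.** We have $m_{t+1}-\mu_{t+1}=(1-\eta)(m_t-\mu_t)+\Delta_{t+1}$, where
$$\Delta_{t+1}=(1-\eta)\big(\langle u,\omega_t\rangle e_o-\mu_{t+1}+\mu_t\big)+\eta(e_{o'}-\mu_{t+1}).$$
This is a martingale difference of norm at most $4\eta$, because $\Gamma\alpha\le\eta$. Since $\|m_0-\mu_0\|\le1$, the first claim follows from (6).

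**Gradient error.** Induction gives $\|m_t\|\le2$, and hence $\|m_{t+1}-m_t\|\le4\eta$. The vector $\tilde r=r_{t+1}-(1-\eta)r_t$ therefore satisfies $\|\tilde r\|_\infty\le8L\eta+3\eta\le11L\eta$.

The error $E_t=d_t-J_t^\top r_t$ obeys $E_{t+1}=(1-\eta)E_t+\Delta'_{t+1}$, where
$$\Delta'_{t+1}=(1-\eta)\big(r_t(o)M\omega_t-(J_{t+1}-J_t)^\top r_t\big)+\big(\tilde r(o'')u''-J_{t+1}^\top\tilde r\big).$$
Given the past, $(o'',u'')$ is independent of $\tilde r$. Thus $\Delta'_{t+1}$ is a martingale difference, of norm at most $6\Gamma\eta+22L\Gamma\eta\le28L\Gamma\eta$. Also $\|E_0\|\le3\Gamma$.

For $t\ge t_0$, we have $(1-\eta)^t\le\eta\le\iota\sqrt\eta$. A second application of (6) gives $\|E_t\|\le31L\Gamma\iota\sqrt\eta$. Finally, by (4) and the first claim,
$$\|J_t^\top r_t-\nabla f(\theta_t)\|\le2L\Gamma\|m_t-\mu_t\|\le10L\Gamma\iota\sqrt\eta.$$
Adding the two bounds proves the lemma. ∎

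### C.3 Proof of Theorem 5.2

On the event of Lemma 5.1, $\|d_t-\nabla f(\theta_t)\|\le\varepsilon/4$ for $t\ge t_0$. Any returned point is then $\varepsilon$-stationary.

By (7), each step increases $f$ by at least $\alpha\varepsilon/2-5L\Gamma^2\alpha^2/2\ge\alpha\varepsilon/4$. The range of $f$ is at most $2$, so there are at most $8/(\alpha\varepsilon)$ steps. The algorithm therefore returns within $T$ iterations.

Since $\iota^2$ is logarithmic in $\Gamma/(\eta\varepsilon\delta)$, the prescribed $\eta$ exists and satisfies $\eta^{-1}=\tilde{\mathcal O}(L^2\Gamma^2\varepsilon^{-2})$. Thus $T=\tilde{\mathcal O}(L^2\Gamma^3\varepsilon^{-3})$, and the expected cost is at most $7S^2T$. ∎

## D Proofs for Section 5.2: Global optimality

### D.1 Proof of Lemma 5.3

Write $\mu=\mu(\theta)$ and $\pi=\pi_\theta$.

**Removing the extra action.** An episode of $\pi$ is an episode of $\pi^\circ_\theta$ that may be interrupted by $\bot$. Hence $\mu^{\pi_\theta^\circ}\ge\mu$ on $\mathcal S\times\mathcal A$. The same holds for $\mathsf T\mu$, and the restriction of $\mu$ to $\mathcal S\times\mathcal A$ has mass $1-\sum_sq_s$. Therefore
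$$\|\mu^{\pi^\circ_\theta}-\mathsf T\mu\|_1\le2\sum_sq_s.$$
Since $\|\nabla F\|_\infty\le1$, we obtain $f(\theta)\le F(\mu^{\pi^\circ_\theta})\le F^\star$.

**The stationarity inequalities.** Let $r=\nabla G(\mu)$. Define $b(s,\bot)=4\bar A\chi'(q_s)h_s$ and $b(s,a)=0$ for $a\in\mathcal A$, and put $R=r+\beta b$.

Let $V(s)$ be the expectation of $R(o)$ for an episode of $\pi$ started at $s$. Let $Q(s,a)$ be the same expectation when the first action is $a$. Since $r\ge-3$ and $b\ge0$,
$$V(s)\ge-3+k_s\beta\,b(s,\bot).\tag{8}$$
Put $\varrho_s=k_s/(k_s+\zeta/H)$. The policy gradient theorem and the chain rule give
$$\frac{\partial\Phi_\beta}{\partial\theta_{s,a}}=N^\pi(s)\pi(a|s)\big(Q(s,a)-V(s)\big)+\beta\Big[1-\bar A\pi(a|s)+4\bar A\chi(q_s)\varrho_s\big(\pi(a|s)-\mathbf 1\{a=\bot\}\big)\Big].\tag{9}$$
By hypothesis, this is at most $\beta/2$. We claim that every state $s$ satisfies
$$V(s)\ge1\qquad\text{or}\qquad Q(s,a)\le V(s)\ \text{ for all }a\in\mathcal A.\tag{10}$$

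**Case 1: $q_s\ge\zeta$.** Then $\chi(q_s)\ge1/2$. Moreover, $q_s=N^\pi(s)k_s\le Hk_s$, so $\varrho_s\ge1/2$. For $a\in\mathcal A$, the bracket in (9) is at least $1$. This forces $Q(s,a)<V(s)$.

**Case 2: $q_s<\zeta$.** Then $\chi'(q_s)\ge1/(4\zeta)$, so $b(s,\bot)\ge8\bar A/\zeta$. If $k_s\ge1/(2\bar A)$, then (8) gives $V(s)\ge-3+4\beta/\zeta\ge1$.

Otherwise, take $a=\bot$ in (9). The bracket is strictly larger than $1/2-4\bar Aq_s/\zeta$, so
$$q_s\big(R(s,\bot)-V(s)\big)<4\bar A\beta q_s/\zeta.$$
This forces $q_s>0$. Dividing by $q_s$ gives
$$V(s)>R(s,\bot)-4\bar A\beta/\zeta\ge-3+4\bar A\beta/\zeta\ge1,$$
which proves (10).

**Comparison with an optimal policy.** Let $\pi^\star$ attain $F^\star$, and let $V^\star(s)$ be the expectation of $r(o)$ under $\pi^\star$ from $s$. On $\mathcal S\times\mathcal A$ we have $R=r\le1$, so $V^\star\le1$.

Suppose that $V^\star-V$ has a positive maximum $\Delta$, attained at $s$. Then $V(s)<1$, so the second alternative in (10) holds at $s$. Consequently,
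$$\Delta\le V^\star(s)-\sum_a\pi^\star(a|s)Q(s,a)=\sum_{s'}K_{\pi^\star}(s,s')\big(V^\star(s')-V(s')\big)\le\gamma\Delta,$$
a contradiction. Hence $V^\star\le V$, and averaging over $\rho$ gives $\langle r,\mu^{\pi^\star}\rangle\le\langle R,\mu\rangle$.

The utility $G$ is concave and $G(\mu^{\pi^\star})=F^\star$. Using $q\chi'(q)\le1/4$, we conclude that
$$F^\star-f(\theta)\le\langle r,\mu^{\pi^\star}-\mu\rangle\le\beta\langle b,\mu\rangle=4\bar A\beta\sum_sq_s\chi'(q_s)h_s\le\kappa\beta.\qquad∎$$

### D.2 Tracking the barrier

**Lemma D.1.** With the parameters of Theorem 5.4, $\nabla B$ is $3\kappa\Gamma^2$-Lipschitz. With probability at least $1-\delta$,
$$\|d_t+\beta z_t-\nabla\Phi_\beta(\theta_t)\|\le\beta/8\qquad\text{for all }t_0\le t\le T\text{ and }\beta\ge\zeta.$$

*Proof.* Recall that $\Gamma=\sqrt{6S}\le\kappa$.

**Smoothness.** We have $q\chi'(q)\le1/4$ and $q^2|\chi''(q)|\le8/27$. By (5),
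$$\|\nabla_\theta\chi(q_s)\|\le\Gamma/4,\qquad\|\nabla_\theta^2\chi(q_s)\|\le\Gamma^2.$$
Up to a constant, $h_s$ is a difference of two weighted log-sum-exp functions. Thus $\|\nabla h_s\|\le\sqrt2$ and $\|\nabla^2h_s\|\le1$. Also $\|\nabla^2B_0\|\le\bar A$ and $\nabla B_0(0)=0$. The product rule gives
$$\|\nabla^2B\|\le\bar A+4\bar AS\big(\Gamma^2\Lambda+\Gamma/\sqrt2+1\big)\le3\kappa\Gamma^2,\qquad\|\nabla B(0)\|\le\kappa\Gamma.$$

**Noise and bias.** Let $\bar y_i$ be the conditional mean of $y_i$ given everything that precedes the last draw of its iteration. The term of $y_i$ involving that draw has norm at most $4\bar A\Lambda\Gamma/\zeta\le3\kappa/\zeta$. Hence $\|y_i-\bar y_i\|\le6\kappa/\zeta$.

For $q,\hat q\ge0$, we have $|\chi(\hat q)-\chi(q)|\le|\hat q-q|/\zeta$ and
$$q\,|\chi'(\hat q)-\chi'(q)|=|\hat q-q|\,\frac{q\zeta\,(q+\hat q+2\zeta)}{(q+\zeta)^2(\hat q+\zeta)^2}\le\frac{2|\hat q-q|}\zeta.$$
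Lemma 4.1, (5) and the Cauchy–Schwarz inequality now give
$$\|\bar y_i-\nabla B(\theta_i)\|\le\frac{4\bar A(\sqrt2+2\Lambda\Gamma)}\zeta\sum_s|\hat q_s-q_s|\le\frac{8\kappa}\zeta\|m_i-\mu_i\|.\tag{11}$$

**Unrolling.** With $\nabla B_i=\nabla B(\theta_i)$,
$$z_t-\nabla B_t=-(1-\eta)^t\nabla B(0)+\sum_{i=1}^t(1-\eta)^{t-i}\Big[\eta(y_i-\bar y_i)+\eta(\bar y_i-\nabla B_i)-(1-\eta)\big(\nabla B(\theta_i)-\nabla B(\theta_{i-1})\big)\Big].$$
Work on the event of Lemma 5.1 and on the event (6) for $\eta(y_i-\bar y_i)$. Their intersection has probability at least $1-\delta$. Put $\epsilon_0=\kappa\iota\sqrt\eta/\zeta\le1/1200$. For $t\ge t_0$, the four contributions are bounded as follows.

- The initial term is at most $\kappa\Gamma\eta\le\epsilon_0$.
- The noise is at most $6\epsilon_0$.
- By (11), the bias is at most $(8\kappa/\zeta)\big(\eta t(1-\eta)^t+4\iota\sqrt\eta\big)\le40\epsilon_0$. Here we used $\eta te^{-\eta t}\le e^{-\eta t/2}\le\sqrt\eta$.
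- The drift is at most $3\kappa\Gamma^2\alpha/\eta=1/24$.

Thus $\|z_t-\nabla B(\theta_t)\|\le1/12$. Lemma 5.1 gives $\|d_t-\nabla f(\theta_t)\|\le41\zeta/1200\le\beta/24$. The total error is at most $\beta/12+\beta/24=\beta/8$. ∎

### D.3 End of the proof of Theorem 5.4

Work on the event of Lemma D.1.

**Correctness.** If $\|g_t\|\le3\beta/8$, then $\|\nabla\Phi_\beta(\theta_t)\|\le\beta/2$. Lemma 5.3 gives $F^\star-f(\theta_t)\le\kappa\beta$. At $\beta=\zeta$, the same lemma shows that the returned policy is $\varepsilon$-optimal.

**Number of steps.** If a step is taken, (7) shows that $\Phi_\beta$ increases by at least
$$\frac{\alpha\beta}4-\frac{(5L+3\beta\kappa)\Gamma^2\alpha^2}2\ge\frac{\alpha\beta}8.$$
The last inequality uses $\Gamma^2\alpha=\eta/(72\kappa)$ and $L\eta\le\zeta/1200$.

Call a maximal run of iterations with the same $\beta$ a *stage*. Every stage starts at a point with $F^\star-f\le2\kappa\beta$. For the first stage this holds because $F^\star-f\le4$. For the others it follows from the test that ended the previous stage.

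Suppose that a stage, complete or not, goes from $\theta$ to $\theta'$ in $n$ steps. Since $f\le F^\star$ and $0\le B-B_0\le\kappa$,
$$\frac{n\alpha}8\le\frac{\Phi_\beta(\theta')-\Phi_\beta(\theta)}\beta\le3\kappa+B_0(\theta')-B_0(\theta).$$
There are at most $j+1$ stages, and the terms in $B_0$ telescope across them. We have $B_0\le0$ and $B_0(0)=-S\bar A\log\bar A$. The total number of steps is therefore at most
$$\frac8\alpha\big(3\kappa(j+1)+S\bar A\log\bar A\big).$$
There are also at most $j$ halvings, so the algorithm returns within $T$ iterations.

**Complexity.** Minimality of $j$ gives $1/\zeta\le2\kappa/\varepsilon$. Hence $j=\tilde{\mathcal O}(1)$ and $\kappa=\tilde{\mathcal O}(SA\log(eH))$. It follows that
$$\eta^{-1}=\tilde{\mathcal O}(L^2\kappa^4\varepsilon^{-2}),\qquad T=\tilde{\mathcal O}(S\kappa^2/\eta)=\tilde{\mathcal O}(L^2S\kappa^6\varepsilon^{-2}).$$
Multiplying by $7S^2$ gives the stated number of episodes.

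The algorithm keeps a constant number of vectors of length $S\bar A$ and of partial tables of length $S$. It processes each episode as it arrives, so its memory is $\mathcal O(SA)$. ∎
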